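\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\K{\mathbf{K}}
\def\bS{\mathbf{S}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Dimension-Free Error Bounds for Equivariant Regularization by Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dimension-Free Error Bounds for ERED}
\institute{}
\maketitle

\begin{abstract}
Equivariant Regularization by Denoising (ERED) restores an image by applying a denoiser to random transformations of it. With an inexact denoiser, the known bounds on the limit behavior of the iterates involve an unspecified constant, which depends on the prior and on the number of pixels. We prove bounds in which the number of pixels does not appear. For a convex data-fidelity and isometric transformations, it is replaced by an effective dimension $q$ of the denoising posterior. For an analytic data-fidelity, a bias $\eta$ makes the objective oscillate by at most an explicit multiple of $\eta\log^{q-1}(1/\eta)$, uniformly over priors, and this order is attained. For linear inverse problems, we also remove the assumption that the iterates are bounded.
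\end{abstract}

\section{Introduction}
A standard way to estimate an image $x\in\R^d$ from a degraded observation $y$ is to minimize $\F=f+\lambda r$, where $f$ measures the fit to $y$ and $r$ encodes a prior $p$. Regularization by Denoising~\cite{red} approximates $\nabla r$ with a denoiser. The ERED algorithm of Renaud, Leclaire and Papadakis~\cite{ered} first applies a random transformation, and thereby unifies the methods of~\cite{terris,snore}.

\textbf{Inexact denoisers} A trained denoiser makes ERED a biased stochastic gradient descent. Denote by $\eta$ the asymptotic bias, and set $\osc\F=\limsup_k\F(x_k)-\liminf_k\F(x_k)$. The main guarantee of~\cite[Proposition 3]{ered}, restated in~\cite{ered2}, is that almost every run that stays in a compact set $\K$ satisfies
\begin{equation}\label{eq:old}
\osc\F\le M_\K\,\eta,\qquad \limsup_k\|\nabla\F(x_k)\|\le M_\K\,\eta^{1/2}.
\end{equation}
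It is deduced from a theorem of Tadi\'c and Doucet~\cite{tadic}, as are related results in~\cite{laumont,snore}. Hurault~\cite{hurault} proves stationarity without assuming boundedness, for denoisers that are exactly gradient fields, and leaves the effect of approximation errors for future work. The bounds of~\cite{ajalloeian,xu} allow such errors and are explicit, but they control an average or a minimum over the iterates. They do not exclude recurrent large excursions.

\textbf{The role of the dimension} The theorem of~\cite{tadic} rests on a quantitative Sard theorem in $\R^d$. It requires $n>d$ derivatives, and gives the exponent $\frac{n-d}{n-1}$ for $\osc\F$, or the exponent $1$ if $\F$ is analytic. Its constant involves the Yomdin or \L ojasiewicz constants of $\F$. Consequently, \eqref{eq:old} does not tell how accurate the denoiser must be, or whether this accuracy has to improve as the resolution grows.

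\textbf{Low-dimensional structure} Sard's theorem survives in infinite dimension for Fredholm maps~\cite{smale} and for maps of low semialgebraic complexity~\cite{yomdin}. Diffusion samplers are known to adapt to the covering numbers of the prior~\cite{liyan}. We show that a single posterior moment of the denoising problem makes the Fredholm argument quantitative and uniform. The key observation is that this moment bounds the doubling dimension of the set of denoised near-critical points.

\textbf{Contributions} \textbf{(1)} We define an effective dimension $q$ and prove a Sard estimate for the ERED objective that does not involve $d$ (Proposition~\ref{prop:sard}). \textbf{(2)} We deduce our main result (Proposition~\ref{prop:main}). For analytic convex $f$, it replaces the two bounds in~\eqref{eq:old} by explicit, dimension-free multiples of $\eta\log^{q-1}(e/\eta)$ and of its power $2/3$. A version with $O(q)$ derivatives covers every smooth convex $f$. \textbf{(3)} For least squares, we remove the boundedness assumption and give a bound valid at all times (Propositions~\ref{prop:compact} and~\ref{prop:finite}). \textbf{(4)} We prove that the order $\eta\log^{q-1}(1/\eta)$ is optimal for every $q\ge2$ (Proposition~\ref{prop:lower}).

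\section{Background on ERED}
Replacing $x$, $f$, the denoiser $D_\sigma$ and the steps $\delta_k$ by $x/\sigma$, $f(\sigma\cdot)/\lambda$, $D_\sigma(\sigma\cdot)/\sigma$ and $\lambda\delta_k/\sigma^2$, we assume throughout that $\sigma=\lambda=1$. Thus distances and denoiser errors are measured in units of $\sigma$, values in units of $\lambda$, and gradients in units of $\lambda/\sigma$.

The prior $p$ is any probability measure on $\R^d$. Let $X\sim p$, let $Z$ be an independent standard Gaussian vector, and let $\mu_x$ be the law of $X$ given $X+Z=x$. The regularization and the MMSE denoiser are
\[
r(x)=-\log\E\,e^{-\|x-X\|^2/2}\ge0,\qquad D^*(x)=\int z\,d\mu_x(z)=x-\nabla r(x).
\]
The function $r$ is smooth, coercive and of at most quadratic growth. Bayes' formula and Jensen's inequality give
\begin{equation}\label{eq:bayes}
\int e^{\|z-x\|^2/2}d\mu_x(z)=e^{r(x)},\qquad \|D^*(x)-x\|^2\le2r(x).
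\end{equation}
Given a denoiser $D$, an initial point $x_0$ and independent affine isometries $G_k\sim\pi$, ERED reads
\begin{equation}\label{eq:ered}
x_{k+1}=x_k-\delta_k\big(\nabla f(x_k)+x_k-G_k^{-1}(D(G_k(x_k)))\big).
\end{equation}

\begin{assumption}\label{ass:algo}
\textbf{(a)} $\delta_k>0$, $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$.
\textbf{(b)} $G\sim\pi$ is an affine isometry with $\E\|G(0)\|^2<\infty$.
\textbf{(c)} $D$ is Borel and $x\mapsto\E\|D(G(x))\|^2$ is locally bounded.
\end{assumption}
This covers the three families of transformations in~\cite[Section 3.3]{ered}: finite and infinite sets of isometries, and Gaussian noising. The denoiser need not be continuous or conservative.

The objective is $\F=f+r^\pi$, with $r^\pi=\E[r\circ G]$. Let $\mu_x^G$ be the image of $\mu_{G(x)}$ under $G^{-1}$. It is the posterior at $x$ for the prior $G^{-1}_\#p$. Hence $\psi=\frac12\|\cdot\|^2-r^\pi$ satisfies
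\begin{equation}\label{eq:laplace}
\psi(x+h)-\psi(x)=\E\log\int e^{\langle h,z\rangle}d\mu_x^G(z).
\end{equation}
So $\psi$ is convex. By~\eqref{eq:bayes} we may differentiate under the expectation, and
\[
m(x):=\nabla\psi(x)=\E[G^{-1}(D^*(G(x)))],\qquad\nabla\F(x)=\nabla f(x)+x-m(x).
\]
The bias is the error of the equivariant denoiser, $b(x)=\E[G^{-1}(D(G(x)))]-m(x)$. It satisfies $\|b(x)\|\le\E\|(D-D^*)(G(x))\|$. The iteration becomes
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\delta_k\big(\nabla\F(x_k)-b(x_k)-\zeta_k\big),
\end{equation}
where $\zeta_k$ is a martingale difference. As in~\cite{ered}, $\Lambda_\K$ is the event that all iterates lie in the compact set $\K$.

\section{Effective dimension of a denoiser}
\noindent{\em Notations} Derivatives are measured in operator norm, and balls are closed. In the proofs, $C$ denotes absolute constants, which may change from line to line.

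\subsection{Posterior spread}
\begin{definition}\label{def:kappa}
The spread of $p$ at $x\in\R^d$ is
\[
\kappa(x)=16\min_{c\in\R^d}\log\int e^{\|z-c\|^2/16}\,d\mu_x(z).
\]
\end{definition}
The integral is finite by~\eqref{eq:bayes}, and it is convex and coercive in $c$, so the minimum exists. For a minimizer $c$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\tr\Cov(\mu_x)\le\int\|z-c\|^2d\mu_x\le\kappa(x),\qquad
\int e^{t\|z-c\|^2}d\mu_x\le e^{t\kappa(x)}
\end{equation}
for $0\le t\le\frac1{16}$. In particular, $\kappa$ dominates the degrees of freedom $\operatorname{div}D^*=\tr\Cov(\mu_x)$ of the denoiser.

\begin{assumption}\label{ass:dim}
The integers $q,N\ge1$ are such that
\textbf{(a)} for each $x\in\K$, $\kappa(G(x))\le q+\frac12$ almost surely;
\textbf{(b)} $m(\K)$ is covered by $N$ balls of radius $3\sqrt q$.
\end{assumption}
We call $q$ the effective dimension on $\K$.

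\begin{proposition}\label{prop:kappa}
\textbf{(a)} If $p$ is supported in a ball of radius $R$, then $\kappa\le R^2$.
\textbf{(b)} For every prior, $\kappa\le2r$.
\textbf{(c)} If the support of $p$ is covered by $N_p$ unit balls, then for all $t\ge0$,
\[
\mathbb P\big(\kappa(X+Z)>16(\log N_p+2+t)\big)\le e^{-t}.
\]
\end{proposition}
The proof is in Appendix~\ref{app:kappa}. By (b), if $G(0)$ is bounded, then Assumption~\ref{ass:dim} holds for every prior and every $\K$, with suitable $q$ and $N$.

\subsection{Examples}\label{sec:ex}
We say that $p$ is invariant if $G_\#p=p$ almost surely. In that case $r^\pi=r$, $m=D^*$ and $\kappa\circ G=\kappa$.

\paragraph{Bounded priors} If $p$ is supported in a ball of center $o$ and radius $R>0$, then $m$ takes its values within distance $R$ of $\E[G^{-1}(o)]$. We can take $q=\lceil R^2\rceil$ and $N=1$, for all $\pi$ and all $\K$.

\paragraph{Manifold priors} Let $p$ be invariant, with a support covered by $N_p$ unit balls, and let $q=\lceil16(\log N_p+2+t)\rceil$. The set $\{\kappa\le q\}$ contains a noisy training image with probability at least $1-e^{-t}$. On this set, $D^*$ is within $\sqrt q$ of the support, by~\eqref{eq:jensen}. Every compact subset therefore satisfies Assumption~\ref{ass:dim} with $N=N_p$. For a $j$-dimensional support with $N_p\le R^j$, this gives $q=O(j\log R+t+1)$.

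\paragraph{Sublevel sets} Let $p$ be any invariant prior and $\K\subset\{r\le E\}$. We can take $q=\lceil2E\rceil+2$ and $N=\lfloor2e^E\rfloor$. Indeed, a ball of radius $\sqrt q$ centered in $\K$ has mass at least $e^{-E}-e^{-q/2}\ge e^{-E}/2$. So a maximal subset of $\K$ with mutual distances larger than $2\sqrt q$ has at most $N$ points, and $\|m(x)-x\|\le\sqrt q$ on $\K$ by~\eqref{eq:bayes}.

\section{ERED algorithm: dimension-free analysis}
\begin{assumption}\label{ass:f}
The data-fidelity $f$ is convex and $\mathcal C^1$. There are $L\ge1$ and $n\in\{4,5,\dots\}\cup\{\infty\}$ such that, within distance $1/L$ of $\K$, $f$ is $\mathcal C^{n+1}$ and $\|\nabla^jf\|\le j!\,L^j$ for all integers $2\le j\le n+1$.
\end{assumption}
For $f=\frac12\|A\cdot-y\|^2$, this holds for all $\K$ with $n=\infty$ and $L=1+\|A\|$. A convex $\mathcal C^\infty$ function satisfies it for each finite $n$, with some $L$. From now on, we set
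\[
B=8(q+L),\qquad\Gamma=B^6,\qquad\bS_\eta=\{x\in\K:\|\nabla\F(x)\|\le\eta\}.
\]

\subsection{Near-critical values analysis}
\begin{proposition}\label{prop:sard}
There is an absolute constant $C_0>0$ such that, under Assumptions~\ref{ass:algo}(b), \ref{ass:dim} and~\ref{ass:f}, for all $\eta\in(0,1]$,
\begin{equation}\label{eq:omega}
\Leb\big(\F(\bS_\eta)\big)\le\omega(\eta):=N\,B^{C_0q}\;\eta^{1-C_0q/n}\,\log^{q-1}(e/\eta).
\end{equation}
\end{proposition}

\begin{proof}
We cover $\bS_\eta$ by few small balls, and reduce the problem in each ball to a polynomial in $q$ variables. For $a\in\K$, let $f_a(h)$ be the Taylor polynomial of degree $n$ of $f(a+h)$, or its Taylor series if $n=\infty$. Set
\[
\Phi(h)=f_a(h)+r^\pi(a+h)-\F(a),\qquad\Psi(h)=\Phi(h)-\langle\nabla\F(a),h\rangle .
\]

\begin{lemma}\label{lem:local}
For every $a\in\K$:
\textbf{(a)} $\E[\psi(a+tZ)]-\psi(a)\le qt^2$ for $0\le t\le\frac13$.
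\textbf{(b)} $\Psi$ extends holomorphically to $\{h\in\mathbb C^d:\|h\|<1/B\}$, with $|\Psi|\le3$. Moreover $\|\nabla^2\Psi\|,\|\nabla^3\Psi\|\le\Gamma$ for $\|h\|\le1/(2B)$.
\textbf{(c)} $\nabla^2\F(a)$ has at most $q$ eigenvalues smaller than $1/B$.
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial of degree at most $\ell\ge2$ on $\R^q$, and $\epsilon>0$. The set $\{P(u):\|u\|\le1,\ \|\nabla P(u)\|\le\epsilon\}$ is contained in at most $(4\ell)^{q+1}$ intervals of total length at most $8q^2(2\ell)^{q-1}\epsilon$.
\end{lemma}
These lemmas are proved in Appendices~\ref{app:local} and~\ref{app:poly}. Put $\varrho=B^{-8}\eta^{2/n}$.

\smallskip\noindent\emph{Step 1: large $\eta$.}
Since $\nabla f$ is monotone, any $x,a\in\bS_\eta$ satisfy
\begin{equation}\label{eq:mono}
\|x-a\|\le\|m(x)-m(a)\|+2\eta .
\end{equation}
The convexity of $f+\frac12\|\cdot\|^2$ and of $\psi$ gives
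$\F(x)-\F(a)\ge\langle\nabla\F(a)+m(a)-m(x),x-a\rangle$, and the same holds with $x$ and $a$ exchanged. So $|\F(x)-\F(a)|\le56q$ when $\|m(x)-m(a)\|\le6\sqrt q$, and $\Leb(\F(\bS_\eta))\le56qN$. If $\eta>\varrho/6$, then $\eta>B^{-18}$ because $n\ge4$, and~\eqref{eq:omega} follows. We now assume $\eta\le\varrho/6$.

\smallskip\noindent\emph{Step 2: doubling.}
Fix $a\in\bS_\eta$ and $s\in[\eta,6\sqrt q]$. Let $W$ be the set of points of $m(\bS_\eta)$ within distance $s$ of $m(a)$. We bound the Gaussian width of this set of gradients, a measure of complexity used by Eldan~\cite{eldan}. Take $x\in\bS_\eta$ with $m(x)\in W$. Adding the inequalities
\[
\psi(a+h)\ge\psi(x)+\langle m(x),a+h-x\rangle,\qquad\psi(x)\ge\psi(a)+\langle m(a),x-a\rangle
\]
and using~\eqref{eq:mono}, we obtain, for every $h\in\R^d$,
\[
\langle m(x),h\rangle\le\psi(a+h)-\psi(a)+\langle m(x)-m(a),x-a\rangle\le\psi(a+h)-\psi(a)+3s^2 .
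\]
Choose $h=tZ$ with $t=s/(18\sqrt q)\le\frac13$. Lemma~\ref{lem:local}(a) yields
\[
\E\sup_{w\in W}\langle w,Z\rangle\le qt+3s^2/t\le55\,s\sqrt q .
\]
By Sudakov's inequality (Theorem~\ref{thm:tools}(a)), a subset of $W$ with mutual distances larger than $s/2$ has at most $e^{Cq}$ points. Hence $W$ is covered by $e^{Cq}$ balls of radius $s/2$ centered in $W$.

By Assumption~\ref{ass:dim}(b), $m(\bS_\eta)$ is covered by $N$ balls of radius $6\sqrt q$ centered in it. We halve the radius until it lies in $(\varrho/6,\varrho/3]$, and then apply~\eqref{eq:mono}. This covers $\bS_\eta$ by at most
\begin{equation}\label{eq:count}
N(36\sqrt q/\varrho)^{Cq}\le NB^{Cq}\eta^{-Cq/n}
\end{equation}
balls of radius $\varrho$ centered in $\bS_\eta$.

\smallskip\noindent\emph{Step 3: Lyapunov--Schmidt reduction.}
Let $a$ be one of the centers and $H=\nabla^2\F(a)=\nabla^2\Psi(0)$. Let $U$ be spanned by the eigenvectors of $H$ with eigenvalue smaller than $1/B$, so that $\dim U\le q$. Let $\Pi$ be the projection on $V=U^\perp$, and $H_V$ the restriction of $H$ to $V$. We extend these objects to $\mathbb C^d$, and set $\rho=1/(4B\Gamma)\ge4\varrho$. The map
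\[
T(h)=\Pi h-H_V^{-1}\Pi\nabla\Psi(h)=-H_V^{-1}\Pi(\nabla\Psi(h)-Hh)
\]
vanishes at $0$. By Lemma~\ref{lem:local}(b), it is $\frac12$-Lipschitz on $\{\|h\|\le2\rho\}$. So, for complex $u\in U$ with $\|u\|<\rho$, the map $v\mapsto T(u+v)$ has a unique fixed point $v(u)$ in the ball of radius $\rho$ of $V$. As a uniform limit of Picard iterates, $v(\cdot)$ is holomorphic and is real on real vectors. It is also $1$-Lipschitz. The function $\varphi(u)=\Phi(u+v(u))$ is thus holomorphic for $\|u\|<\rho$, and $|\varphi|\le4$.

Now let $a+h\in\bS_\eta$ with $\|h\|\le\varrho$, and write $h=u+v$ with $u\in U$ and $v\in V$. By Taylor's formula, $f(a+\cdot)-f_a$ and its gradient are bounded at $h$ by $(n+1)L^{n+1}\varrho^n\le(2L^2\varrho)^n\le\eta^2$. They vanish if $n=\infty$. Hence $\|\nabla\Phi(h)\|\le2\eta$, $\|\nabla\Psi(h)\|\le3\eta$, and
\[
\|v-v(u)\|\le2\|v-T(h)\|\le6B\eta .
\]
It follows that $\|\nabla\Phi\|\le B^C\eta$ on the segment from $h$ to $u+v(u)$. Therefore
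\begin{equation}\label{eq:reduced}
\|\nabla\varphi(u)\|\le B^C\eta,\qquad|\F(a+h)-\F(a)-\varphi(u)|\le B^C\eta^2 .
\end{equation}

\smallskip\noindent\emph{Step 4: polynomial approximation.}
Let $P$ be the Taylor polynomial of $\varphi$ at $0$ of degree $\ell=\lceil2\log_2(1/\eta)\rceil+2$. Cauchy's estimates on complex lines give $|\varphi-P|\le4\cdot2^{-\ell}\le\eta^2$ for $\|u\|\le\rho/2$, and then $\|\nabla\varphi-\nabla P\|\le4\eta^2/\rho$ for $\|u\|\le\rho/4$. So~\eqref{eq:reduced} also holds with $P$ in place of $\varphi$. We apply Lemma~\ref{lem:poly}, with dummy variables if $\dim U<q$. The values of $\F$ on the part of $\bS_\eta$ within distance $\varrho$ of $a$ form a set of measure at most
\[
8q^2(2\ell)^{q-1}B^C\eta+2(4\ell)^{q+1}B^C\eta^2\le B^{Cq}\,\eta\log^{q-1}(e/\eta),
\]
where we used $\ell\le C\log(e/\eta)$ and $\ell^2\eta\le C$. Multiplying by~\eqref{eq:count} proves~\eqref{eq:omega}.\qed
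\end{proof}

\subsection{Biased convergence analysis}
\begin{proposition}[Main result]\label{prop:main}
Under Assumptions~\ref{ass:algo}--\ref{ass:f}, the following holds almost surely on $\Lambda_\K$. For every $\eta\in(0,1]$ such that $\limsup_k\|b(x_k)\|\le\eta$,
\begin{align}
\limsup_k\F(x_k)-\liminf_k\F(x_k)&\le\omega(\eta),\label{eq:osc}\\
\limsup_k\|\nabla\F(x_k)\|&\le8B^2\,\omega(\eta)^{2/3},\label{eq:grad}
\end{align}
where $\omega$ is given by~\eqref{eq:omega} and depends only on $q$, $N$, $L$ and $n$.
\end{proposition}

\begin{remark}
If $n\ge8C_0q$, the inequality $\eta^{1/8}\log^{q-1}(e/\eta)\le2(8q)^q$ shows that~\eqref{eq:grad} implies the gradient bound in~\eqref{eq:old}, with $M_\K=N^{2/3}B^{Cq}$.
\end{remark}

\begin{proof}
\emph{Limit curves.} We use the method of~\cite{bhs}. The martingale
\begin{equation}\label{eq:mart}
M_k=\sum_{i<k}\delta_i\zeta_i\mathbf 1_{\{x_i\in\K\}}
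\end{equation}
is bounded in $L^2$, so it converges almost surely. Fix an outcome in $\Lambda_\K$ for which it converges. Let $\bar x$ be the affine interpolation of the iterates at the times $t_k=\sum_{i<k}\delta_i$. By~\eqref{eq:sgd}, $\bar x$ is the sum of a Lipschitz curve and of a curve tending to $0$. By the Arzel\`a--Ascoli theorem, for any $k_j\to\infty$, a subsequence of $\bar x(t_{k_j}+\cdot)$ converges locally uniformly to a Lipschitz curve $x:\R\to\K$. Its values are cluster points of $(x_k)$. Summing~\eqref{eq:sgd} and passing to the limit gives
\begin{equation}\label{eq:incl}
\|\dot x+g\|\le\eta\quad\text{a.e.},\qquad\text{where }g(t)=\nabla\F(x(t)).
\end{equation}
In particular $(\F\circ x)'\le-\|g\|(\|g\|-\eta)$ almost everywhere.

\smallskip\noindent\emph{Proof of~\eqref{eq:osc}.} As in~\cite{tadic}, we show that recurrent levels are near-critical. Let $\liminf\F(x_k)<c'<c<\limsup\F(x_k)$. Choose $k_j'\to\infty$ with $\F(x_{k'_j})<c'$, and let $k_j$ be the first later index with $\F(x_{k_j})\ge c$. The decomposition of $\bar x$ shows that $t_{k_j}-t_{k_j'}\ge\tau$ for some $\tau>0$ and all large $j$. A limit curve then satisfies $\F(x(0))=c$ and $\F\circ x\le c$ on $[-\tau,0]$. If $\|g(0)\|>\eta$, the function $\F\circ x$ would be strictly decreasing near $0$, a contradiction. So $c\in\F(\bS_\eta)$, and~\eqref{eq:osc} follows from Proposition~\ref{prop:sard}.

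\smallskip\noindent\emph{Proof of~\eqref{eq:grad}.} Write $\omega=\omega(\eta)$, and note that $\omega\ge\eta$. Take a limit curve for which $\gamma:=\|g(0)\|=\limsup_k\|\nabla\F(x_k)\|$. If $\gamma\le8\eta$, then $\gamma\le8\omega^{2/3}$ and we are done. Otherwise, let $I=(t_-,t_+)$ be the largest interval around $0$ on which $\|g\|>\gamma/4$. On $I$ we have $(\F\circ x)'\le-\|g\|^2/2$ and $\|\dot x\|\le\frac32\|g\|$. By~\eqref{eq:osc}, $\int_I\|g\|^2\le2\omega$, so
\[
|I|\le32\,\omega/\gamma^2,\qquad\int_I\|\dot x\|\le12\,\omega/\gamma,\qquad\|g(t_\pm)\|=\gamma/4 .
\]
Let $H=\nabla^2\F(x(0))$. Then $\dot g=-Hg+\xi$, with $\xi=(\nabla^2\F(x)-H)\dot x+H(\dot x+g)$. Lemma~\ref{lem:local}(b) bounds $\nabla^2\F$ and $\nabla^3\F$ by $\Gamma$ on $\K$, whence
\[
\int_I\|\xi\|\le\Gamma(12\,\omega/\gamma)^2+\Gamma\eta|I|\le176\,\Gamma\omega^2/\gamma^2 .
\]
We have $(e^{tH}g)'=e^{tH}\xi$. On the nonnegative spectral subspace of $H$, we integrate this over $[t_-,0]$. On the negative one, we integrate over $[0,t_+]$. In both cases $e^{tH}$ has norm at most $1$, so
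\[
\gamma\le\|g(t_-)\|+\|g(t_+)\|+\int_I\|\xi\|\le\gamma/2+176\,\Gamma\omega^2/\gamma^2 .
\]
Thus $\gamma^3\le352B^6\omega^2$, which gives~\eqref{eq:grad}.\qed
\end{proof}

\subsection{Removing the boundedness assumption}
In this section $f=\frac12\|A\cdot-y\|^2$, $L=1+\|A\|$ and $n=\infty$. The operator $A$ may have a kernel.

\begin{proposition}\label{prop:compact}
Suppose that Assumption~\ref{ass:algo} holds, that $p$ is supported in a ball of radius $R>0$, and that $D$ is bounded. Then, almost surely, the iterates are bounded and the conclusion of Proposition~\ref{prop:main} holds with $q=\lceil R^2\rceil$ and $N=1$.
\end{proposition}
These bounds depend only on $R$, $\|A\|$ and $\eta$. A denoiser whose output is clipped to the pixel range is bounded.

\begin{proof}
Here $M_k=\sum_{i<k}\delta_i\zeta_i$ is bounded in $L^2$ without any indicator, so it converges. Let $w_k=x_k-M_k$ and $H=I_d+A^TA$. Then $w_{k+1}=(I_d-\delta_kH)w_k+\delta_ku_k$, where $u_k=A^Ty+(m+b)(x_k)-HM_k$ is almost surely bounded. For large $k$ we get $\|w_{k+1}\|\le(1-\delta_k)\|w_k\|+\delta_k\sup_i\|u_i\|$, so $(x_k)$ is bounded. We conclude by applying Proposition~\ref{prop:main} to the centered balls of integer radius, which all have the same parameters by Section~\ref{sec:ex}.\qed
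\end{proof}

For unbounded priors, the initial value of the objective takes the place of $R^2$.

\begin{proposition}\label{prop:finite}
Suppose that Assumption~\ref{ass:algo} holds and that $p$ is invariant. Let $E=\F(x_0)+1$, $\K=\{\F\le E\}$, $q=\lceil2E\rceil+2$ and $N=\lfloor2e^E\rfloor$. Let $v^2$ bound $\E[\|\zeta_k\|^2\mid x_k]$ on $\K$, let $\beta\in(0,1)$, and let $\eta\in(0,1]$ satisfy
\[
\eta\ge\sup_\K\|b\|+\nu,\qquad\text{where }\nu=v\Big(\beta^{-1}\sum_k\delta_k^2\Big)^{1/2}.
\]
If $\sup_k\delta_k\le B^{-6}$ and $\omega(\eta)\le B^{-8}$, then with probability at least $1-\beta$ all iterates lie in $\K$ and
\[
\F(x_l)\le\F(x_k)+B^7\omega(\eta)\qquad\text{for all }0\le k\le l .
\]
\end{proposition}

\begin{proof}
By Doob's inequality, the martingale~\eqref{eq:mart} satisfies $\sup_k\|M_k\|\le\nu$ with probability at least $1-\beta$. We work on this event and put $w_k=x_k-M_k$. Since $\F\ge0$ and $\nabla^2\F\preceq L^2I_d$, the function $\sqrt{2\F}$ is $L$-Lipschitz. So $|\F(x_k)-\F(w_k)|\le\Gamma\eta$ as soon as $x_k$ or $w_k$ is in $\K$. Note also that $\eta\le\omega(\eta)\le B^{-8}$.

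Suppose that $x_0,\dots,x_{l-1}\in\K$, and let $i<l$. By Lemma~\ref{lem:local}(b) at $x_i$, we have $w_{i+1}=w_i-\delta_i(\nabla\F(w_i)-\xi_i)$ with $\|\xi_i\|\le\Gamma\eta$. As $\delta_iL^2\le1$,
\[
\F(w_{i+1})\le\F(w_i)-\tfrac12\delta_i\big(\|\nabla\F(w_i)\|^2-\|\xi_i\|^2\big).
\]
If this step increases $\F$, then $\|\nabla\F(w_i)\|\le\Gamma\eta$ and $\|w_{i+1}-w_i\|\le2\eta$. By Lemma~\ref{lem:local}(b) again, $\|\nabla\F\|\le3\Gamma\eta$ on the segment $[w_i,w_{i+1}]$. Hence every level below $E$ that is crossed upwards belongs to $\F(\bS_{3\Gamma\eta})$. Proposition~\ref{prop:sard} gives, for $k\le l$,
\[
\min\{\F(w_l),E\}\le\F(w_k)+\omega(3\Gamma\eta)\le\F(w_k)+3\Gamma\omega(\eta).
\]
Taking $k=0$ shows that $\F(w_l)\le E-1+3B^{-2}$, so $w_l\in\K$ and $x_l\in\K$. By induction this holds for all $l$, and then $\F(x_l)\le\F(x_k)+5\Gamma\omega(\eta)$.\qed
\end{proof}

\section{Lower bounds}
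For one fixed analytic objective, the oscillation is $O(\eta)$ by~\cite{tadic}. We now show that the implied constant cannot be bounded in terms of $q$, $N$ and $L$, even for fixed $d$, and that~\eqref{eq:osc} has the right order.

\begin{proposition}\label{prop:lower}
Let $\pi$ be the Dirac mass at the identity, and let $j\ge2$. There are $c_j,L_j>0$ such that, for all small enough $\eta>0$, each problem below can be chosen together with $x_0$ and a smooth bounded denoiser with $\|D-D^*\|_\infty\le\eta$. The conclusions hold for all sufficiently small steps satisfying Assumption~\ref{ass:algo}(a).

\textbf{(a)} A problem satisfying Assumptions~\ref{ass:dim} and~\ref{ass:f} with $q=j$, $N=1$, $L=L_j$ and $n=\infty$, for which the iterates stay in $\K$ and
\[
\osc\F\ge c_j\,\eta\log^{q-1}(1/\eta).
\]

\textbf{(b)} A problem with $f=0$ and a prior supported in a ball of radius $R=2\sqrt j$, for which
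\[
\osc\F\ge c_j\,\eta\Big(\frac{\log(1/\eta)}{\log\log(1/\eta)}\Big)^{R^2/4-1}.
\]
\end{proposition}
Part (b) shows that a logarithmic exponent of order $R^2$ is also necessary in Proposition~\ref{prop:compact}.

\begin{proof}
In this proof, constants may depend on $j$. By the following lemma, proved in Appendix~\ref{app:steer}, it suffices to find a path on which $\|\nabla\F\|<\eta/2$ and along which $\F$ varies by the stated amount.

\begin{lemma}\label{lem:steer}
Let $d\ge2$, let $\F$ be smooth, and let $a,a'$ be points of a connected open set $O$ on which $\|\nabla\F\|<\eta/2$. There is a smooth $D$ with $\|D-D^*\|_\infty\le\eta$ such that, for all sufficiently small steps satisfying Assumption~\ref{ass:algo}(a), the iterates started at $a$ stay in $O$ and cluster at both $a$ and $a'$.
\end{lemma}

We use nested frequencies, in the spirit of Nesterov's Chebyshev--Rosenbrock function~\cite{nesterov}. For an integer $\ell\ge2$, let
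\[
\Sigma(\theta)=\sum_{i=1}^{j-1}\ell^{\,j-1-i}\sin(\theta_{i+1}-\ell\theta_i),\qquad\theta(t)=(t,\ell t,\dots,\ell^{\,j-1}t).
\]
At every point $\theta(t)$, a telescoping sum gives
\begin{equation}\label{eq:tele}
\Sigma=0,\qquad\ell^{\,j-1}d\theta_1+d\Sigma=d\theta_j .
\end{equation}

\noindent\emph{(a)} Let $d=j$ and let $p$ be uniform on $\{\pm s\}^j$, with $s^2=1+\frac1{2j}$. Then $\kappa\le j+\frac12$ and $N=1$. Moreover $\nabla^2r(0)=(1-s^2)I_d$ is negative definite. Cutting off the second-order Taylor remainder of $-r$ near $0$, we obtain a smooth strongly convex function $f_0$ that equals $-r$ on a small ball.

This ball contains an open set $\Omega$ with real-analytic coordinates $\theta\in(-1,2)\times(\R/2\pi\mathbb Z)^{j-1}$. To build $\Omega$, start from an interval, repeatedly translate the current set into an open half-space and revolve it about the boundary of this half-space, and finally rescale. Let $\K=\{-\frac12\le\theta_1\le\frac32\}$, and let $\chi$ be a smooth cutoff supported in $\Omega$ and equal to $1$ near $\K$. Put
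\[
P=\ell^{\,j-1}\theta_1+\Sigma,\qquad f=f_0+\epsilon\chi P,\qquad\epsilon=c\eta,\qquad\ell=\lfloor c\log(1/\eta)\rfloor .
\]
On complex balls of a fixed radius centered near $\K$, the function $P$ is holomorphic and bounded by $e^{O(\ell)}$. The $\mathcal C^2$ norm of $\chi P$ is polynomial in $\ell$. So, for a small constant $c$ and small $\eta$, the function $f$ is convex, and Cauchy's estimates give Assumption~\ref{ass:f} with $n=\infty$ and $L$ independent of $\eta$. Near $\K$ we have $\F=\epsilon P$. By~\eqref{eq:tele}, on the path $\theta([0,1])$ we have $\|\nabla\F\|=\epsilon\|\nabla\theta_j\|<\eta/2$, while $\F$ increases by $\epsilon\ell^{\,j-1}$. We apply Lemma~\ref{lem:steer} to a neighborhood $O\subset\K$ of this path.

\smallskip\noindent\emph{(b)} Let $d=2j$, with polar coordinates $(\rho_i,\theta_i)$ in each factor $\R^2$. Let $p_0$ be uniform on the torus $\{\rho_i=2\text{ for all }i\}$. Up to a constant, its regularization is $r_0=\sum_i\phi(\rho_i)$, where $\phi(\rho)=\rho^2/2-\log I_0(2\rho)$ and $I_k$ is the modified Bessel function. The product formula $I_0(t)=\prod_s(1+t^2/z_s^2)$, with real $z_s$, shows that $\phi'(\rho)/\rho$ has a positive derivative. It goes from $-1$ to $1$. So there is $\rho_*>0$ with $\phi'(\rho_*)=0$ and $\phi''(\rho_*)>0$.

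For a trigonometric polynomial $h$ with zero mean and $\|h\|_\infty\le\frac12$, the prior $p=(1+h)p_0$ has regularization $r=r_0-\log(1+\hat h)$, where $\hat h$ is the posterior mean of $h$ under $p_0$. The derivatives of $\hat h$ are joint cumulants of $h$ and of bounded variables, so $\|\hat h\|_{\mathcal C^2}=O(\|h\|_\infty)$. On the torus $\{\rho_i=\rho_*\}$, the map $h\mapsto\hat h$ multiplies the Fourier mode $\alpha$ by $\prod_iI_{|\alpha_i|}(2\rho_*)/I_0(2\rho_*)$, and $I_k(2\rho_*)\ge\rho_*^k/k!$. Let
\[
P=\ell^{\,j-1}\sin\theta_1+\Sigma\cos\theta_1,\qquad\epsilon=c\eta,\qquad\ell=\Big\lfloor\frac{c\log(1/\eta)}{\log\log(1/\eta)}\Big\rfloor .
\]
The function $P$ has $O(1)$ Fourier modes, all nonzero and of size $O(\ell)$. Hence there is $h$ with $\hat h=\epsilon P$ on this torus and $\|h\|_\infty\le\epsilon\,\ell^{O(\ell)}\le\epsilon^{2/3}$, for small $c$ and $\eta$. By the implicit function theorem, there are radii $\rho_i(\theta)=\rho_*+O(\epsilon^{2/3})$, continuous in $\theta$, at which $\nabla_\rho r=0$. At these points,
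\[
r=\text{const}-\epsilon P(\theta)+O(\epsilon^{4/3}),\qquad\nabla_\theta r=-\epsilon\nabla P(\theta)+O(\epsilon^{4/3}).
\]
By~\eqref{eq:tele}, at $\theta(t)$ we have $dP=\cos t\;d\theta_j$ and $P=\ell^{\,j-1}\sin t$. Along the corresponding path, $\|\nabla r\|<\eta/2$ and $r$ varies by at least $\epsilon\ell^{\,j-1}$. Lemma~\ref{lem:steer} concludes.\qed
\end{proof}

\section{Conclusion}
For convex data-fidelities and isometric transformations, the effect of a denoiser error on ERED is governed by the spread of the denoising posterior, whatever the number of pixels (Propositions~\ref{prop:main}--\ref{prop:finite}). The resulting oscillation bound has the optimal order in $\eta$ (Proposition~\ref{prop:lower}). Convexity, which~\cite{ered} does not assume, cannot simply be dropped: with a Dirac prior and $f_0=-r$, construction (a) gives the order $\eta\log^{d-1}(1/\eta)$ although $\kappa=0$. The factor $B^{C_0q}$ is large, so the bounds are informative only for accurate denoisers. We do not claim that this factor or the gradient bound is optimal.

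\appendix
\section{Technical proofs}
\subsection{Classical tools}
\begin{theorem}\label{thm:tools}
\textbf{(a)} (Sudakov, see~\cite[Section 7.4]{vershynin}.) If $w_1,\dots,w_M\in\R^d$ have mutual distances at least $s$, then $s\sqrt{\log M}\le C\,\E\max_i\langle w_i,Z\rangle$, with $C$ absolute.

\textbf{(b)} (Milnor~\cite{milnor}.) The real zero set of a polynomial of degree at most $\ell\ge1$ on $\R^k$ has at most $\ell(2\ell-1)^{k-1}$ connected components.

\textbf{(c)} (Bihomogeneous B\'ezout bound~\cite{ms}.) A system of $k$ polynomial equations in $(u,\tau)\in\mathbb C^{k-1}\times\mathbb C$, of degree at most $\ell$ in $u$ and at most $1$ in $\tau$, has at most $k\ell^{k-1}$ nondegenerate solutions.
\end{theorem}

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{app:kappa}
For (a), take for $c$ the center of the ball. For (b), take $c=x$: by~\eqref{eq:bayes} and Jensen's inequality, the integral in Definition~\ref{def:kappa} is at most $e^{r(x)/8}$.

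For (c), partition the support into at most $N_p$ Borel cells $A_i$, contained in unit balls with centers $z_i$. Discard the null cells. Let $p_i=p(A_i)$, and let $\phi_i$ be the density of $Y=X+Z$ given $X\in A_i$. Given $Y$, draw $X'\sim\mu_Y$ independently of $X$. Then
\[
\mathbb P(X\in A_i,X'\in A_j)=\int\frac{p_i\phi_i\,p_j\phi_j}{\sum_lp_l\phi_l}\le\sqrt{p_ip_j}\int\sqrt{\phi_i\phi_j}.
\]
Put $s=\max\{0,\|z_i-z_j\|/2-1\}$. There is an affine function $u$ with $\|\nabla u\|=s$, $u\le-s^2$ on $A_i$ and $u\ge s^2$ on $A_j$. Both $\int\phi_ie^u$ and $\int\phi_je^{-u}$ are at most $e^{-s^2/2}$. By the Cauchy--Schwarz inequality, so is $\int\sqrt{\phi_i\phi_j}$. On $A_i\times A_j$ we have $\|X-X'\|^2/16\le(2s+4)^2/16\le s^2/2+2$. Bounding the minimum over $c$ by the average over $c=X'$, we get
\[
\E\,e^{\kappa(Y)/16}\le\E\,e^{\|X-X'\|^2/16}\le e^2\Big(\sum_i\sqrt{p_i}\Big)^2\le e^2N_p .
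\]
Markov's inequality gives (c).\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Write $\bar\kappa=q+\frac12$. Since $G$ is an isometry, for almost every $G$ the measure $\mu=\mu_a^G$ satisfies~\eqref{eq:jensen} with the bound $\bar\kappa$ and some center $c$. Let $\bar z$ be its mean, so that $\|\bar z-c\|\le\sqrt{\bar\kappa}$.

(a) As $Z$ is centered and $t^2/2\le\frac1{16}$, Jensen's inequality gives
\[
\E_Z\log\int e^{t\langle Z,z-\bar z\rangle}d\mu=\E_Z\log\int e^{t\langle Z,z-c\rangle}d\mu\le\log\int e^{t^2\|z-c\|^2/2}d\mu\le\frac{\bar\kappa t^2}2 .
\]
The first logarithm is nonnegative. We may therefore average over $G$ by Tonelli's theorem and use~\eqref{eq:laplace}.

(b) Let $s=1/(8\sqrt{\bar\kappa})$. From $\|z-c\|\le\frac12\sqrt{\bar\kappa}+\|z-c\|^2/(2\sqrt{\bar\kappa})$ and~\eqref{eq:jensen}, we get $\int e^{s\|z-c\|}d\mu\le e^{1/8}$. Denote by a dot the bilinear product on $\mathbb C^d$. For $\|h\|<s$, the holomorphic function $\int e^{h\cdot(z-c)}d\mu$ is within $e^{1/8}-1<\frac12$ of $1$. So $\log\int e^{h\cdot(z-\bar z)}d\mu$ has a holomorphic branch that vanishes at $0$ and is bounded by $\log2+\frac18<1$. By~\eqref{eq:laplace},
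\[
\Psi(h)=\sum_{j=2}^n\frac{\nabla^jf(a)[h,\dots,h]}{j!}+\frac{h\cdot h}2-\E\log\int e^{h\cdot(z-\bar z)}d\mu_a^G(z).
\]
The $j$-th term of the sum is at most $(\sqrt2L\|h\|)^j$ in modulus. Since $1/B\le\min\{s,1/(8L)\}$, each of the three parts is holomorphic and bounded by $1$ for $\|h\|<1/B$. For $\|h\|\le1/(2B)$ and unit vectors $w_1,\dots,w_j$, apply Cauchy's estimate to $(t_1,\dots,t_j)\mapsto\Psi(h+\sum_it_iw_i)$ on the polydisc of radius $1/(2jB)$. This gives $\|\nabla^j\Psi(h)\|\le3(2jB)^j$, which is at most $B^6$ for $j=2,3$ because $B\ge16$.

(c) The matrix $\nabla^2\psi(a)=\E\Cov(\mu_a^G)$ is positive semidefinite, with trace at most $q+\frac12$. So at most $q$ of its eigenvalues exceed $1-\frac1{2q+2}$. Since $\nabla^2\F(a)\succeq I_d-\nabla^2\psi(a)$ and $2q+2\le B$, the min-max principle gives (c).\qed

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
Estimates of this kind are due to Yomdin~\cite{yomdin}. To get explicit constants, we follow the valley-line argument of D'Acunto and Kurdyka~\cite{dk}. Dividing $P$ by $\epsilon$, we assume $\epsilon=1$. Let $Q(u)=\|\nabla P(u)\|^2+\|u\|^2$ and $S=\{Q\le2\}$. It suffices to treat $P(S)$. The compact set $S$ is the projection of $\{(u,t):Q(u)+t^2=2\}$. By Theorem~\ref{thm:tools}(b), $P(S)$ is a disjoint union of at most $(4\ell)^{q+1}$ intervals.

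By Sard's theorem, the map $(u,\tau)\mapsto\nabla Q(u)-\tau\nabla P(u)$ has a regular value $w$ with $\|w\|\le\frac12$. Its preimage $\mathcal Y\subset\R^{q+1}$ is a smooth curve or is empty. Let $t\in P(S)$ be a regular value of $P$; almost every $t\in P(S)$ is one. The coercive function $Q-\langle w,\cdot\rangle$ attains its minimum on $\{P=t\}$, and this minimum is less than $3$. A minimizer $u$ thus satisfies $\|u\|<2$ and $\|\nabla P(u)\|<2$. With its Lagrange multiplier $\tau$, it gives a point $(u,\tau)\in\mathcal Y$. Let $\mathcal Y'$ be the part of $\mathcal Y$ where these two inequalities hold. The area formula yields
\[
\Leb(P(S))\le\int_{\mathcal Y'}|dP|\le2\sum_{i=1}^q\int_{\mathcal Y'}|du_i|\le2\sum_{i=1}^q\int_{-2}^2\#(\mathcal Y\cap\{u_i=c\})\,dc .
\]
Almost every $c$ is a regular value of $u_i$ on $\mathcal Y$. The points counted are then nondegenerate solutions of $q$ equations, of degree at most $2\ell$ in the other $q-1$ coordinates and at most $1$ in $\tau$. By Theorem~\ref{thm:tools}(c), there are at most $q(2\ell)^{q-1}$ of them. Hence $\Leb(P(S))\le8q^2(2\ell)^{q-1}$.\qed

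\subsection{Proof of Lemma~\ref{lem:steer}}\label{app:steer}
Since $d\ge2$, there is a smooth simple closed curve $\mathcal Y\subset O$ through $a$ and $a'$. Let $\tau$ be its unit tangent. Let $\Pi$ be the projection on $\mathcal Y$, defined in a tubular neighborhood contained in $O$ and of radius less than $1$. Set
\[
u(x)=\tfrac\eta4\big(\tau(\Pi x)+\Pi x-x\big),\qquad D=D^*+\chi\,(\nabla\F+u),
\]
where the cutoff $\chi$ takes values in $[0,1]$, is supported in the tube, and equals $1$ on a thinner tube. Then $\|D-D^*\|_\infty\le\eta$. In the thinner tube, \eqref{eq:ered} reads $x_{k+1}=x_k+\delta_ku(x_k)$. The distance $e_k$ from $x_k$ to $\mathcal Y$ satisfies $e_0=0$ and $e_{k+1}\le(1-\eta\delta_k/4)e_k+O(\delta_k^2)$. So, if $\sup_k\delta_k$ is small, the iterates stay in the thinner tube and $e_k\to0$. The point $\Pi x_k$ then advances along $\mathcal Y$ by $(\eta/4+o(1))\delta_k$ at each step. Since $\delta_k\to0$ and $\sum_k\delta_k=\infty$, every point of $\mathcal Y$ is a cluster point.\qed

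\end{document}
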